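\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}

\title{A short proof of linear consensus over compact submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Zhang, and Deng proved that Riemannian gradient descent with a unit step size converges linearly, from an explicit neighborhood, for the consensus problem over a compact submanifold. Their proof, and the shorter one later given by Hu and Deng, compare the method with projected gradient descent and rely on the regularity of the nearest-point projection. We give a direct proof. Splitting the consensus error into tangent and normal parts yields a one-step bound, valid at every configuration, that differs from the Euclidean bound by a quadratic term. The only geometric inputs are two consequences of Taylor's formula, both proved here. The theorem follows on the whole of its original neighborhood, with the factor $(1+2\sigma_2^t)/2$ improved to $1/2$. The same proof covers every connected network and every step size for which the Euclidean iteration contracts.
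\end{abstract}

\section{Introduction}
Suppose that $N\ge2$ agents sit at the nodes of a connected undirected graph, and that agent $i$ holds a point $x_i$ of a compact submanifold $\Mcal\subset\R^{d\times r}$. The agents wish to agree on one point of $\Mcal$ while exchanging data only along edges. Given a mixing matrix $W$ and a number $t\ge1$ of communication rounds, this task is modeled by
\begin{equation}\label{prob}
\min_{\bx\in\Mcal^N}\quad \varphi^t(\bx):=\frac14\sum_{i=1}^N\sum_{j=1}^N W^t_{ij}\|x_i-x_j\|^2,
\end{equation}
where $\bx$ stacks $x_1,\dots,x_N$ and $W^t_{ij}$ is an entry of the power $W^t$. Linear convergence for \eqref{prob} is a basic step in the analysis of decentralized optimization on manifolds \cite{DH,HD}.

Our subject is the main theorem of Hu, Zhang, and Deng \cite[Theorem 3.5]{HZD}, which establishes this convergence for Riemannian gradient descent with a unit step size and an arbitrary retraction. All statements and comparisons below refer to the arXiv version of that paper.

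\subsection{Literature review}
For a convex constraint set, the projection is nonexpansive. Projected averaging therefore contracts the consensus error by the factor $\sigma_2^t$, where $\sigma_2$ is the second largest singular value of $W$. On a manifold, disagreement can be measured by the geodesic distance \cite{TAV} or, as in \eqref{prob}, by the ambient distance \cite{SS}.

For the Stiefel manifold, Chen, Garcia, Hong, and Shahrampour \cite{CGHS} obtained a local linear rate from a restricted secant inequality. Their analysis rests on three second-order estimates, which concern the mean, the retraction, and the normal part of a chord. Deng and Hu \cite{DH} treated projected gradient descent on a general compact submanifold, using the Lipschitz continuity of the nearest-point projection $P_{\Mcal}$ on a tube around $\Mcal$ \cite{CSW}.

The proof in \cite{HZD} transfers the latter result to Riemannian gradient descent. A second-order expansion of $P_{\Mcal}$ shows that the two methods take nearly the same step. A separate induction, which controls each agent and the drift of the mean, keeps the relevant points inside the tube.

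The simplest earlier proof known to us is that of Hu and Deng \cite[Lemma 3.5 and Theorem 3.6]{HD}. They define the neighborhood by the total error, which removes the drift estimate and allows $t=1$. Their argument still passes through the projected step. It quotes the comparison lemma \cite[Lemma 3.1]{HZD}, which depends on the higher-order smoothness of $P_{\Mcal}$, then checks membership in the tube and applies the Lipschitz estimate.

\subsection{Contribution}
We show that the passage through the projected step can be omitted. Table~\ref{tab} lists what each proof needs.
\begin{itemize}
\item Lemma~\ref{lem:step} bounds one step of the method by means of a single identity, \eqref{eq:split}. The bound holds on all of $\Mcal^N$, so there is no tube condition to verify and the mean need not be unique. It gives \cite[Theorem 3.5]{HZD}, with the original neighborhood and a better rate, in Theorem~\ref{thm:main}.
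\item The geometric inputs are the standard retraction bound and a chord inequality. The latter is the special case of the expansion of $P_{\Mcal}$ in which the projected point already lies on $\Mcal$. Our inputs are thus a proper part of those of either earlier proof, and we prove them in full.
\item Section~\ref{sec:more}, which the main theorem does not use, derives a restricted secant inequality from the chord inequality and extends the convergence proof to other step sizes.
\end{itemize}
The individual estimates are not new: they are general forms of the three estimates of \cite{CGHS}. The form of the neighborhood in Theorem~\ref{thm:main}(i), and the fact that $t=1$ suffices, appear in \cite{HD}. An expansion related to \eqref{eq:split} is used for an invariance argument in \cite[Lemma 4.7]{HZD}. Our contribution is to obtain the rate directly from these estimates.

\begin{table}[t]
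\centering
\caption{Ingredients of the convergence proofs for the unit step size.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{HZD} & \cite{HD} & This work\\ \hline
Second-order bound for the retraction & yes & yes & yes\\ \hline
Second-order expansion of $P_{\Mcal}$ & yes & yes & chords only\\ \hline
Lipschitz continuity of $P_{\Mcal}$ on a tube & yes & yes & no\\ \hline
Proof that points stay in the tube & yes & yes & no\\ \hline
Bound on the drift of the mean & yes & no & no\\ \hline
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\bx\|_{F,\infty}=\max_i\|x_i\|$. Let $\mathbf 1\in\R^N$ be the all-ones vector, and set $J=\frac1N\mathbf 1\mathbf 1^\top$, $\bJ=J\otimes I_d$, and $\bW^t=W^t\otimes I_d$. Throughout, $\Mcal$ is a smooth compact embedded submanifold without boundary, with the induced metric. The orthogonal projectors onto its tangent space $T_x\Mcal$ and normal space $N_x\Mcal$ are $P_x$ and $P_x^\perp=I-P_x$. A bold subscript, as in $P_{\bx}$ or $R_{\bx}$, means that the map acts block by block.

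\section{Preliminary}
\subsection{Manifold optimization}
A retraction is a smooth map $(x,u)\mapsto R_x(u)$ from the tangent bundle to $\Mcal$ such that $R_x(0)=x$ and $DR_x(0)$ is the identity on $T_x\Mcal$. We fix one. The following bound and its proof are standard.

\begin{proposition}[\cite{BAC}]\label{prop:retr}
There is a constant $M_0>0$ such that
\begin{equation}\label{eq:retr}
\|R_x(u)-x-u\|\le M_0\|u\|^2\qquad\text{for all }x\in\Mcal,\ u\in T_x\Mcal.
\end{equation}
\end{proposition}
\begin{proof}
On the compact set $\{(x,u):\|u\|\le1\}$ this is Taylor's formula. For $\|u\|>1$, the left side is at most $\operatorname{diam}\Mcal+\|u\|\le(\operatorname{diam}\Mcal+1)\|u\|^2$.
\end{proof}

\subsection{The chord inequality}
A chord of $\Mcal$ is tangent to $\Mcal$ at each endpoint, up to a second-order error. This fact is also classical; see \cite[Theorem 4.18]{Fed}.

\begin{proposition}\label{prop:chord}
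There is a constant $\kappa\ge0$ such that
\begin{equation}\label{eq:chord}
\|P_x^\perp(y-x)\|\le\kappa\|y-x\|^2\qquad\text{for all }x,y\in\Mcal.
\end{equation}
\end{proposition}
\begin{proof}
Cover $\Mcal$ by finitely many open graph patches $\psi(a)=p+a+h(a)$, where $a$ ranges over a ball in $T_p\Mcal$, and $h$ takes values in $N_p\Mcal$ and has bounded second derivative. If $x=\psi(a)$ and $y=\psi(b)$, then $D\psi(a)(b-a)\in T_x\Mcal$ and $\|b-a\|\le\|y-x\|$. Taylor's formula gives a constant $c$ with
\[
\|P_x^\perp(y-x)\|\le\|\psi(b)-\psi(a)-D\psi(a)(b-a)\|\le c\|y-x\|^2.
\]
Points that share no patch satisfy $\|y-x\|\ge\varepsilon$, where $\varepsilon>0$ is a Lebesgue number of the cover. For them the constant $1/\varepsilon$ works.
\end{proof}

From now on, $\kappa$ is the least constant in \eqref{eq:chord}. Since $(\sum_i a_i^4)^{1/2}\le\sum_i a_i^2$, both \eqref{eq:retr} and \eqref{eq:chord} hold on $\Mcal^N$ with the same constants.

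\subsection{Euclidean consensus}
We use the following properties of $W$, all of which hold in the setting of \cite{HZD}.

\begin{assumption}
The matrix $W$ is symmetric and entrywise nonnegative, $W\mathbf 1=\mathbf 1$, and $\sigma_2<1$.
\end{assumption}

It follows that
\begin{equation}\label{eq:spec}
\|W^t-J\|_2=\sigma_2^t,\qquad \|W^t-I\|_2\le\|W^t-J\|_2+\|J-I\|_2\le2.
\end{equation}
The Euclidean and Riemannian gradients of $\varphi^t$ are $\nabla\varphi^t(\bx)=(I-\bW^t)\bx$ and $\grad\varphi^t(\bx)=P_{\bx}(I-\bW^t)\bx$.

For $\bx\in\Mcal^N$, let $\hat x=\frac1N\sum_i x_i$, and let $\bar x$ be any point of $\Mcal$ nearest to $\hat x$, called an induced arithmetic mean \cite{SS}. First-order optimality gives $\hat x-\bar x\in N_{\bar x}\Mcal$. Let $\hat\bx$ and $\bar\bx$ consist of $N$ copies of $\hat x$ and $\bar x$. For every $y$,
\begin{equation}\label{eq:var}
\sum_{i=1}^N\|x_i-y\|^2=\|\bx-\hat\bx\|^2+N\|\hat x-y\|^2.
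\end{equation}
Hence, for any choice of $\bar x$, the consensus error $\|\bx-\bar\bx\|$ is the distance from $\bx$ to the solution set $\mathcal X=\{\bx\in\Mcal^N:x_1=\dots=x_N\}$.

\section{Locally linear convergence of Riemannian gradient descent by tangent--normal splitting}
With a unit step size, the iteration is
\begin{equation}\label{eq:rgd}
\bx_{k+1}=R_{\bx_k}(-\grad\varphi^t(\bx_k)).
\end{equation}
We first bound a single step. Put $C:=2\kappa+4M_0$.

\begin{lemma}\label{lem:step}
For every $t\ge1$ and every $\bx\in\Mcal^N$, the point $\bx_+=R_{\bx}(-\grad\varphi^t(\bx))$ satisfies
\begin{equation}\label{eq:step}
\|\bx_+-\bar\bx_+\|\le\sigma_2^t\|\bx-\bar\bx\|+C\|\bx-\bar\bx\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\be=\bx-\bar\bx$. Since $\hat x-\bar x$ is normal at $\bar x$, inequality \eqref{eq:chord} gives
\begin{equation}\label{eq:mean}
\|\hat x-\bar x\|=\Big\|\frac1N\sum_{i=1}^N P_{\bar x}^\perp(x_i-\bar x)\Big\|\le\frac{\kappa}{N}\|\be\|^2.
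\end{equation}
Since $\bW^t\bar\bx=\bar\bx$, the step is $\bu:=-\grad\varphi^t(\bx)=P_{\bx}(\bW^t-I)\be$. Thus $\be+\bu=P_{\bx}\bW^t\be+P_{\bx}^\perp\be$, or equivalently
\begin{equation}\label{eq:split}
\bx_+-\bar\bx=P_{\bx}(\bW^t-\bJ)\be+P_{\bx}\bJ\be+P_{\bx}^\perp\be+\big(R_{\bx}(\bu)-\bx-\bu\big).
\end{equation}
Bounding the four terms in order, we get
\[
\|\bx_+-\bar\bx_+\|\le\|\bx_+-\bar\bx\|\le\sigma_2^t\|\be\|+\kappa\|\be\|^2+\kappa\|\be\|^2+4M_0\|\be\|^2,
\]
where the first term uses \eqref{eq:spec}, the second uses \eqref{eq:mean} and $\|\bJ\be\|=\sqrt N\|\hat x-\bar x\|$, the third uses \eqref{eq:chord}, and the fourth uses \eqref{eq:retr} and $\|\bu\|\le2\|\be\|$.
\end{proof}

To state the theorem, we recall the neighborhood used in \cite{HZD}. It is $\mathcal N_L=\{\bx\in\Mcal^N:\|\bx-\bar\bx\|_{F,\infty}\le\delta_0\}$, where
\[
\delta_0=\min\left\{\gamma,\ \sqrt{\frac{\gamma}{2M_2}},\ \frac1{16M_0+8M_1+4L_p},\ \frac{1-2\sigma_2^t}{8M_1\sqrt N}\right\}.
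\]
Only the last entry matters for our proof, so the values of the manifold constants $\gamma$, $M_2$, and $L_p$ play no role. As set in \cite[proof of Lemma 3.1]{HZD}, $M_1=M_0+Q$, where $Q$ denotes a constant for which
\begin{equation}\label{eq:Q}
\|P_{\Mcal}(x+u)-x-P_xu\|\le Q\|u\|^2\qquad\text{for all }x\in\Mcal,\ u\in\R^{d\times r}.
\end{equation}
Part (ii) below is \cite[Theorem 3.5]{HZD}. The constant $Q$ enters it only because it occurs in the definition of $\mathcal N_L$.

\begin{theorem}\label{thm:main}
Let $t\ge1$, let $\{\bx_k\}$ follow \eqref{eq:rgd}, and set $q:=\sigma_2^t+C\|\bx_0-\bar\bx_0\|$.
\begin{itemize}
\item[\rm(i)] If $q<1$, then $\|\bx_{k+1}-\bar\bx_{k+1}\|\le q\|\bx_k-\bar\bx_k\|$ for all $k\ge0$.
\item[\rm(ii)] If $t\ge\log_{\sigma_2}\frac1{4\sqrt N}$ and $\bx_0\in\mathcal N_L$, then $q\le\frac12$. In particular, for all $k\ge0$,
\begin{equation}\label{eq:rate}
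\|\bx_{k+1}-\bar\bx_{k+1}\|\le\frac{1+2\sigma_2^t}{2}\|\bx_k-\bar\bx_k\|\le\Big(\frac{1+2\sigma_2^t}{2}\Big)^{k+1}\|\bx_0-\bar\bx_0\|.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $\|\bx_k-\bar\bx_k\|\le\|\bx_0-\bar\bx_0\|$, then \eqref{eq:step} gives $\|\bx_{k+1}-\bar\bx_{k+1}\|\le q\|\bx_k-\bar\bx_k\|\le\|\bx_0-\bar\bx_0\|$. The claim follows by induction.

(ii) For $u=y-x$ with $y\in\Mcal$, we have $P_{\Mcal}(x+u)=y$, so \eqref{eq:Q} reads $\|P_x^\perp(y-x)\|\le Q\|y-x\|^2$. Hence $\kappa\le Q$ and $C\le4M_1$. Therefore
\[
q\le\sigma_2^t+4M_1\sqrt N\,\delta_0\le\sigma_2^t+\frac{1-2\sigma_2^t}{2}=\frac12.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The rest of the paper is supplementary.

\begin{remark}
By \eqref{eq:step}, the contraction factor at step $k$ is at most $\sigma_2^t+C\|\bx_k-\bar\bx_k\|$. This tends to the Euclidean factor $\sigma_2^t$, which recovers \cite[Remark 3.6]{HZD}. Inequality \eqref{eq:mean} is the estimate of \cite{DH} quoted in \cite[Lemma 3.3]{HZD}, with the explicit constant $M_2=\kappa$.
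\end{remark}

\begin{remark}\label{rem:M1}
In \cite{HZD}, the number $M_0+Q$ serves as a constant in the inequality
\begin{equation}\label{eq:M1}
\|P_{\Mcal}(x+u)-R_x(P_xu)\|\le M_1\|u\|^2,
\end{equation}
and it need not be the least one. If \eqref{eq:M1} is assumed with some smaller $M_1$, and $\delta_0$ is formed with that value, then \eqref{eq:rate} still holds.

To see this, recall that $\gamma$ is chosen so that points at distance less than $2\gamma$ from $\Mcal$ have a unique nearest point. By \cite[Theorem 4.18]{Fed}, this is equivalent to $\kappa\le1/(4\gamma)$. Let $\sigma=\sigma_2^t\le\frac14$ and $\|\be\|\le\sqrt N\delta_0$. By \eqref{eq:mean}, the normal vector $\hat x-\bar x$ has length at most $\gamma/4$. Put $\mathbf z=\bW^t\bx$ and $p_i=P_{\Mcal}(z_i)$. Expanding $\|p_i-z_i\|^2\le\|\bar x-z_i\|^2$ and using \eqref{eq:chord}, we find
\[
\|p_i-\bar x\|^2\le2\iprod{p_i-\bar x}{(z_i-\hat x)+(\hat x-\bar x)}\le2\|p_i-\bar x\|\|z_i-\hat x\|+\tfrac18\|p_i-\bar x\|^2.
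\]
As $\mathbf z-\hat\bx=(\bW^t-\bJ)\be$, this gives $\|\mathbf p-\bar\bx\|\le\frac{16}7\sigma\|\be\|$. Also, \eqref{eq:M1} gives $\|\bx_+-\mathbf p\|\le M_1(1+\sigma)^2\|\be\|^2\le\frac18\|\be\|$, because $(1+\sigma)^2(1-2\sigma)\le1$. Since $\frac{16}7\sigma+\frac18\le\sigma+\frac12<1$, induction yields \eqref{eq:rate}.
\end{remark}

\section{Restricted secant inequality and other step sizes}\label{sec:more}
Let $\mu_t$ and $L_t$ be the smallest and largest eigenvalues of $I-W^t$ on $\mathbf 1^\perp$. Both are positive.

\subsection{Restricted secant inequality}
The next proof splits the gradient as in \cite{CGHS} and \cite[Section 4.1]{HZD}. Its last step extends the bound $\|\bx-\bar\bx\|^2\le2\|\bx-\hat\bx\|^2$ of \cite[Lemma 1]{CGHS} from the Stiefel manifold to any $\Mcal$, with no smallness condition.

\begin{theorem}\label{thm:rsi}
Let $t\ge1$ and $\bx\in\Mcal^N$, and suppose that $\Phi:=2-4\kappa^2\|\bx-\bar\bx\|_{F,\infty}^2\ge0$. Then
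\[
\iprod{\bx-\bar\bx}{\grad\varphi^t(\bx)}\ge\Phi\cdot\max\Big\{\frac{1}{2L_t}\|\grad\varphi^t(\bx)\|^2,\ \frac{\mu_t}4\|\bx-\bar\bx\|^2\Big\}.
\]
\end{theorem}
\begin{proof}
With $\be=\bx-\bar\bx$, we have $\iprod{\be}{(I-\bW^t)\bx}=2\varphi^t(\bx)$. Hence
\[
\iprod{\be}{\grad\varphi^t(\bx)}=2\varphi^t(\bx)-\sum_{i,j}W^t_{ij}\iprod{P_{x_i}^\perp(x_i-\bar x)}{P_{x_i}^\perp(x_i-x_j)}\ge\Phi\,\varphi^t(\bx),
\]
where the inequality applies \eqref{eq:chord} to both factors. Diagonalizing $I-W^t$ gives $\|\grad\varphi^t(\bx)\|^2\le\|\nabla\varphi^t(\bx)\|^2\le2L_t\varphi^t(\bx)$ and $\mu_t\|\bx-\hat\bx\|^2\le2\varphi^t(\bx)$. Finally, $\|\hat x-\bar x\|\le\|\hat x-x_i\|$ for every $i$, because $x_i\in\Mcal$. So \eqref{eq:var} with $y=\bar x$ gives $\|\be\|^2\le2\|\bx-\hat\bx\|^2$.
\end{proof}

\begin{remark}
Since $\kappa\le1/(4\gamma)$, we have $\Phi\ge2-\|\be\|_{F,\infty}^2/(4\gamma^2)$. The corresponding constant in \cite[Theorem 4.5]{HZD} has $\gamma$ in place of $4\gamma^2$, and Theorem~\ref{thm:rsi} implies that result when $\gamma\ge\frac14$. For small $\gamma$, the constant printed there needs correction. On a circle of radius $s<\frac18$, with $\gamma=s/2$ and $N$ large, place one agent opposite to all the others. Then $\|\be\|^2=\|\be\|_{F,\infty}^2=4s^2<\gamma$, but $\grad\varphi^t(\bx)=0$.
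\end{remark}

\subsection{Locally linear convergence with a constant step size}
Changing the step size only changes the matrix in Lemma~\ref{lem:step}.

\begin{theorem}\label{thm:alpha}
Let $t\ge1$, $0<\alpha<2/L_t$, and $\bx_{k+1}=R_{\bx_k}(-\alpha\grad\varphi^t(\bx_k))$. Set $\rho:=\max\{|1-\alpha\mu_t|,|1-\alpha L_t|\}<1$. If $q:=\rho+C\|\bx_0-\bar\bx_0\|<1$, then
\[
\|\bx_{k+1}-\bar\bx_{k+1}\|\le\big(\rho+C\|\bx_k-\bar\bx_k\|\big)\|\bx_k-\bar\bx_k\|\le q\|\bx_k-\bar\bx_k\|\qquad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof}
Let $A=I-\alpha(I-W^t)$. The step at $\bx$ is $P_{\bx}(A\otimes I_d-I)\bx$. Moreover, $A\mathbf 1=\mathbf 1$, $\|A-J\|_2=\rho$, and $\|A-I\|_2\le2$. These are the only properties of $W^t$ used in Lemma~\ref{lem:step} and Theorem~\ref{thm:main}(i), so both proofs apply with $A$ and $\rho$ in place of $W^t$ and $\sigma_2^t$.
\end{proof}

The choice $\alpha=2/(\mu_t+L_t)$, which is tested numerically in \cite{HZD}, gives the Euclidean factor $\rho=(L_t-\mu_t)/(L_t+\mu_t)$. The constant-step result \cite[Theorem 4.8]{HZD} uses a differently shaped neighborhood, and we do not claim that ours contains it.

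\section{Conclusion}
Up to a quadratic term, one step of Riemannian gradient descent for \eqref{prob} reduces the consensus error by the Euclidean factor. This follows from the identity \eqref{eq:split} and two applications of Taylor's formula. It implies the unit-step theorem of Hu, Zhang, and Deng without any regularity theory for the nearest-point projection.

\end{document}
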